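\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Negative-norm bounds for pushed-forward measures]{Negative-Norm Bounds on the Wasserstein Distances Between Pushed-Forward Measures under Generic Linear Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wasserstein, Uncertainty Quantification, Superconvergence.}

\begin{abstract}
When a response $f$ is replaced by a surrogate $g$, the standard bound on the error in the output distribution is $W_p(f_*\varrho,g_*\varrho)\le\|f-g\|_p$. We show that in dimension $d\ge2$ the norm on the right can typically be replaced by one of negative order. Let $\varrho$ have a density bounded above and away from zero on $[0,1]^d$, let $f\in C^n$ with $n\ge2$, and let $1\le p<\infty$. Add the same linear function $\xi\cdot\alpha$ to $f$ and $g$. In mean square over $\xi$, locally in an open set of full measure, we bound $W_p$ by a norm of $f-g$ of order $-s$ plus $\|f-g\|_\infty^{1+\theta}$, for all positive
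\[
s<\min\Big\{n,\frac{d-1}2,\frac{d+1}{2p},\frac{d-1}p\Big\},\qquad \theta<\min\Big\{1,\frac{d-1}2,\frac d{2p}\Big\}.
\]
For smooth $f$ neither threshold can be raised in general, and the estimate is false without the perturbation. As an application, for $f\in C^{m+1}$ and almost every $\xi$, least-squares splines of degree $m\ge1$ on dyadic grids approximate the output distribution in $W_1$ with error $O(h^{m+1+\gamma})$ for every $\gamma<\min\{m+1,(d-1)/2\}$. The standard bound gives $O(h^{m+1})$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation}
Let $\varrho$ be a probability measure on $\Omega\subseteq\R^d$, and let $g$ approximate a function $f:\Omega\to\R$. The measure of interest is $\mu=f_*\varrho$, while the one we can compute is $\nu=g_*\varrho$. Sagiv \cite{sagiv} proved that
\begin{equation}\label{eq:old}
W_p(\mu,\nu)\le\|f-g\|_{L^p(\varrho)}
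\end{equation}
for continuous functions on a bounded domain, and used this to transfer convergence rates from surrogates to distributions. Inequality \eqref{eq:old} ignores the sign of $f-g$, whereas the errors of many surrogates oscillate. Does $\nu$ then converge faster than $g$, and by how much?

\subsection{Motivation}
Let $\varrho$ be uniform on $[0,1]^2$ and $f(\alpha)=\alpha_1$. For an integer $M\ge1$ and $0<\epsilon<1/(2\pi M)$, compare
\[
g_1=f+\epsilon\cos(2\pi M\alpha_1),\qquad g_2=f+\epsilon\cos(2\pi M\alpha_2).
\]
The two errors have the same $L^p$ norms. Since $g_1$ is an increasing function of $f$, it gives equality in \eqref{eq:old}, and $W_1=2\epsilon/\pi$. For $g_2$, the distribution functions of $\mu$ and $\nu$ differ only within distance $\epsilon$ of $0$ and $1$, and there by at most $\epsilon$. Hence $W_1\le4\epsilon^2$.

The second error cancels along each level set of $f$. The first does not, because it is aligned with the level sets. One expects such an alignment to be exceptional, since adding a linear function to $f$ turns its level sets. We therefore consider the \emph{tilted} pairs
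\[
f_\xi(\alpha)=f(\alpha)+\xi\cdot\alpha,\qquad g_\xi(\alpha)=g(\alpha)+\xi\cdot\alpha,\qquad \mu_\xi=(f_\xi)_*\varrho,\qquad \nu_\xi=(g_\xi)_*\varrho,
\]
with $\xi\in\R^d$. The error $g_\xi-f_\xi$ does not depend on $\xi$. Moreover, if $g$ is obtained from $f$ by a linear method that reproduces linear functions, then $g_\xi$ is what the same method returns for $f_\xi$. A statement for almost every $\xi$ is thus a statement about the unmodified method, applied to a typical response.

\subsection{Relevant literature}
Baptista, Hosseini, Kovachki, Marzouk and Sagiv \cite[Theorem 3.1]{baptista} extended \eqref{eq:old} to arbitrary vector-valued $L^p$ maps, using the coupling $(f,g)_*\varrho$. To our knowledge this remains the best general estimate, and it too does not see cancellation. Other works bound stronger distances, such as those between densities, under regularity or nondegeneracy assumptions \cite{dfs,kosov,sagiv2}.

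The role of cancellation is known at the infinitesimal level: velocities are pushed forward by conditional expectation along the fibres of a map. See Finamore, Gomes and Rodrigues \cite{finamore} and the references there. We use this idea for our lower bounds. Negative Sobolev norms of $\mu-\nu$ are also known to be related to $W_2$ \cite{peyre}, but here we need negative norms of $f-g$, which lives on a different space.

The result closest to ours in method is that of Park and Slep\v{c}ev \cite[Theorem 5.2]{park}. They show that the sliced $W_2$ distance on $\R^d$ is comparable to the $\dot H^{-(d+1)/2}$ distance, for densities that are bounded above and below on a convex domain and agree near its boundary. Our $\mu_\xi$ and $\nu_\xi$ are projections of measures carried by the graphs of $f$ and $g$. These measures are singular, so that theorem does not apply. As in \cite{park}, the gain comes from the smoothing property of the Radon transform \cite{natterer}. Averaging a Fourier transform over a family of projections is a classical device \cite{peres}, and a similar square-root cancellation appears in Kendall's work on lattice points \cite{kendall}. What we add is control of the nonlinear dependence on $g$, with no smoothness of $g$, and an analysis of the extreme quantiles, which limit the gain for large $p$.

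\subsection{The Wasserstein distance}
For a probability measure $\mu$ on $\R$, write $F_\mu(y)=\mu((-\infty,y])$ and $Q_\mu(x)=\inf\{y:F_\mu(y)\ge x\}$. We use the standard formulas \cite{bobkov}
\begin{equation}\label{eq:quant}
W_p^p(\mu,\nu)=\int_0^1|Q_\mu-Q_\nu|^p\,dx,\qquad W_1(\mu,\nu)=\int_\R|F_\mu-F_\nu|\,dy .
\end{equation}
For $\mu=f_*\varrho$ and $\nu=g_*\varrho$ one has $|Q_\mu-Q_\nu|\le\|f-g\|_\infty$.

\subsection{Structure of the paper}
Sec.~\ref{sec:main} states the upper bounds (Theorems \ref{thm:main} and \ref{thm:w1}) and their sharpness (Theorem \ref{thm:sharp}). They are proved in Sec.~\ref{sec:proofs}. In Sec.~\ref{sec:uq} we derive convergence rates for splines, piecewise Gauss collocation and polynomial chaos.

\section{Main results}\label{sec:main}

\subsection{Upper bounds}
Unless stated otherwise, $d\ge2$, $\Omega=[0,1]^d$, and $d\varrho=r\,d\alpha$, where $r$ is Borel and bounded above and away from zero on $\Omega$. The surrogate $g$ is any bounded Borel function, and $u=g-f$. We extend $r$ and $u$ by zero, and we regard $f\in C^n(\Omega)$ as the restriction of a function in $C^n(\R^d)$. The constants implicit in $\lesssim$ and $\approx$ never depend on $g$.

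Fix a real radial $\varphi\in C_c^\infty(B_2)$ that equals $1$ on $B_1$, where $B_R$ is the ball of radius $R$ about the origin. Let $\Delta_1$ be the Fourier multiplier with symbol $\varphi(\omega)$. For $\lambda=2,4,8,\dots$, let $\Delta_\lambda$ have symbol $\varphi(\omega/\lambda)-\varphi(2\omega/\lambda)$. For $s>0$, define
\[
\|u\|_{-s}=\sup_\lambda\lambda^{-s}\|\Delta_\lambda(ur)\|_\infty .
\]
This is the norm of $ur$ in the Besov space $B^{-s}_{\infty,\infty}(\R^d)$. Set
\[
s_p=\min\Big\{\frac{d-1}2,\frac{d+1}{2p},\frac{d-1}p\Big\},\qquad
\theta_p=\min\Big\{1,\frac{d-1}2,\frac d{2p}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $f\in C^n(\Omega)$ with $n\ge2$. There is an open set $G\subseteq\R^d$, depending only on $f$, whose complement has measure zero and which has the following property. Let $K\subset G$ be compact, $1\le p<\infty$, $0<s<\min\{n,s_p\}$ and $0<\theta<\theta_p$. Then there is a constant $C$ such that, for every $g$,
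\begin{equation}\label{eq:main}
\Big(\int_K W_p^2(\mu_\xi,\nu_\xi)\,d\xi\Big)^{1/2}\le C\big(\|f-g\|_{-s}+\|f-g\|_\infty^{1+\theta}\big).
\end{equation}
\end{theorem}

We always have $\|u\|_{-s}\lesssim\|u\|_\infty$, and an oscillating error does much better. Suppose that, for some integer $k\ge s$ and all smooth $\psi$,
\begin{equation}\label{eq:osc}
\|u\|_\infty\lesssim\epsilon,\qquad\Big|\int_\Omega u\psi\,d\varrho\Big|\lesssim\epsilon h^k\|\psi\|_{W^{k,1}(\Omega)} .
\end{equation}
The kernel of $\Delta_\lambda$ has $L^1$ norm $O(1)$ and $W^{k,1}$ norm $O(\lambda^k)$. Hence $\|\Delta_\lambda(ur)\|_\infty\lesssim\epsilon\min\{1,(h\lambda)^k\}$, and
\begin{equation}\label{eq:osc2}
\|u\|_{-s}\lesssim\epsilon h^s .
\end{equation}
For an error of size $\epsilon$ and wavelength $h$, Theorem \ref{thm:main} therefore replaces the bound $\epsilon$ by $\epsilon(h^s+\epsilon^\theta)$. For an error concentrated on a very small set, \eqref{eq:old} may still be the smaller bound.

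When $p=1$ we need fewer assumptions and can reach the order $(d-1)/2$ in a Sobolev norm. Call a number $a$ \emph{admissible for $(n,t)$} if $0\le a\le\min\{n,t\}$, where the last inequality is required to be strict if $n=t$.

\begin{theorem}\label{thm:w1}
Let $\Omega\subset\R^d$, $d\ge2$, be any bounded Borel set, let $r$ be any bounded probability density on it, and let $f\in C^n(\R^d)$ with $n\ge1$. Let $a$ be admissible for $(n,\frac{d-1}2)$ and $b$ for $(1,\frac{d-1}2)$. Then, for every compact $K\subset\R^d$,
\[
\Big(\int_K W_1^2(\mu_\xi,\nu_\xi)\,d\xi\Big)^{1/2}\lesssim\|(f-g)r\|_{H^{-a}(\R^d)}+\|f-g\|_{L^{2+2b}(\varrho)}^{1+b}.
\]
\end{theorem}

For example, if $d\ge4$ and $f$ is smooth, the right-hand side can be taken to be $\|(f-g)r\|_{H^{-(d-1)/2}}+\|f-g\|_{L^4(\varrho)}^2$.

\subsection{Lower bounds}
The thresholds $s_p$ and $\theta_p$ cannot be raised, and the tilt cannot be removed.

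\begin{theorem}\label{thm:sharp}
Let $\varrho$ be the Lebesgue measure on $[0,1]^d$, $d\ge2$. Let $1\le p<\infty$ and $s,\theta>0$.

(i) If $s>s_p$ or $\theta>\theta_p$, there is a polynomial $f$ such that \eqref{eq:main} fails for every constant $C$ and every compact $K\subset B_{1/10}$ of positive measure.

(ii) If $f\in C^\infty(\Omega)$ is not constant, there is no $C$ such that $W_p(f_*\varrho,g_*\varrho)\le C(\|f-g\|_{-s}+\|f-g\|_\infty^{1+\theta})$ for all $g$.
\end{theorem}

Part (i) concerns the thresholds that are valid for all smooth $f$, and a particular $f$ may allow more. We make no claim about \eqref{eq:main} at $s=s_p$ or $\theta=\theta_p$.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{An averaging lemma}
Both upper bounds rest on the following estimate.

\begin{lemma}\label{lem:avg}
Let $n\ge1$, $0\le\sigma<\frac12$ and $t=\frac{d-1}2-\sigma$. Let $a$ be admissible for $(n,t)$ and $b$ for $(1,t)$. Let $\phi\in C^n(\R^d)$ be real, and let $v,w$ be bounded real Borel functions with $w=0$ outside $B_R$. Put
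\[
D_\zeta(y)=\int\big(\one_{\{\phi(z)+\zeta\cdot z\le y\}}-\one_{\{\phi(z)+\zeta\cdot z+v(z)\le y\}}\big)\,w(z)\,dz .
\]
Then
\[
\Big(\int_{B_R}\|D_\zeta\|_{H^\sigma(\R)}^2\,d\zeta\Big)^{1/2}\le C\Big(\|vw\|_{H^{-a}}+\big\||v|^{1+b}w\big\|_{L^2}\Big),
\]
where $C$ depends only on $d,n,\sigma,a,b,R$ and a bound for $\|\phi\|_{C^n(B_{2R})}$.
\end{lemma}

\begin{proof}
For $\tau\in\R$ write $T=\max\{1,|\tau|\}$. By Fubini's theorem,
\begin{equation}\label{eq:fourier}
\widehat{D_\zeta}(\tau)=\int e^{-i\tau(\phi+\zeta\cdot z)}(v+q_\tau)\,w\,dz,\qquad q_\tau=\frac{1-e^{-i\tau v}}{i\tau}-v,
\end{equation}
and $|q_\tau|\le2|v|\min\{1,T|v|\}$.

Define $\|E\|_{[T]}^2=\int|\widehat E(\omega)|^2(1+|\omega|/T)^{-2n}\,d\omega$. We claim that for $E\in L^2$ vanishing outside $B_R$,
\begin{equation}\label{eq:planch}
\int_{B_R}\Big|\int e^{-i\tau(\phi+\zeta\cdot z)}E\,dz\Big|^2d\zeta\lesssim T^{-d}\|E\|_{[T]}^2 .
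\end{equation}
Take $\chi\in C_c^\infty(B_{2R})$ equal to $1$ on $B_R$. If $|\tau|\le1$, the functions $\chi e^{-i\tau(\phi+\zeta\cdot z)}$ are bounded in $H^n$, and \eqref{eq:planch} follows by duality. If $|\tau|>1$, the substitution $\omega=\tau\zeta$ bounds the left-hand side by a constant times $T^{-d}\|\chi e^{-i\tau\phi}E\|_{[T]}^2$. Now $|\partial^\beta(\chi e^{-i\tau\phi})|\lesssim T^{|\beta|}$ for $|\beta|\le n$. By the Leibniz rule, multiplication by $\chi e^{-i\tau\phi}$ is bounded, uniformly in $\tau$, for the norm $\sum_{|\beta|\le n}T^{-|\beta|}\|\partial^\beta\psi\|_{L^2}$. It is then bounded for the dual norm, which is uniformly equivalent to $\|\cdot\|_{[T]}$. This proves \eqref{eq:planch}.

Next, if $c$ is admissible for $(l,t)$, with $l\ge1$, then
\begin{equation}\label{eq:elem}
\int_\R T^{-1-2t}\min\{1,T/Z\}^{2l}\,d\tau\lesssim Z^{-2c},\qquad Z>0 .
\end{equation}
For $Z\le1$ this holds because $t>0$. For $Z>1$ the integral is at most a constant times $Z^{-2l}(1+\int_1^ZT^{2l-2t-1}dT)+Z^{-2t}$, which gives \eqref{eq:elem}.

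Apply \eqref{eq:planch} to the two terms of \eqref{eq:fourier}, multiply by $T^{2\sigma}$ and integrate in $\tau$. Since $2\sigma-d=-1-2t$ and $\|E\|_{[T]}\lesssim\|E\|_{L^2}$,
\[
\int_{B_R}\|D_\zeta\|_{H^\sigma}^2\,d\zeta\lesssim\int_\R T^{-1-2t}\big(\|vw\|_{[T]}^2+\|q_\tau w\|_{L^2}^2\big)\,d\tau .
\]
For the first term, note that $(1+|\omega|/T)^{-1}\le\min\{1,T/(1+|\omega|)\}$, and use \eqref{eq:elem} with $l=n$ and $Z=1+|\omega|$. This gives $\|vw\|_{H^{-a}}^2$. For the second, use \eqref{eq:elem} with $l=1$ and $Z=1/|v(z)|$ wherever $v(z)\ne0$. This gives $\int|v|^{2+2b}w^2\,dz$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:w1}}
\begin{proof}
Apply Lemma \ref{lem:avg} with $\sigma=0$, $\phi=f$, $v=u$, $w=r$, and $R$ so large that $B_R$ contains $\Omega$ and $K$. Then $D_\xi=F_{\mu_\xi}-F_{\nu_\xi}$. Let $J$ be a bounded interval that contains the $1$-neighbourhood of $f_\xi(\Omega)$ for all $\xi\in K$. Only points with $|u|>1$ contribute to $D_\xi$ outside $J$. By \eqref{eq:quant},
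\[
W_1(\mu_\xi,\nu_\xi)\le|J|^{1/2}\|D_\xi\|_{L^2}+\int_{\{|u|>1\}}|u|\,d\varrho\lesssim\|D_\xi\|_{L^2}+\|u\|_{L^{2+2b}(\varrho)}^{1+b}.
\]
Since $r$ is bounded, the lemma gives the result.
\end{proof}

\subsection{Three auxiliary lemmas}
For $p>1$, passing from distribution functions to $W_p$ costs a negative power of the density of $\mu$. The next lemma is a local form of a familiar comparison of this kind, cf.\ \cite{bobkov,peyre}.

\begin{lemma}\label{lem:quant}
Suppose $|Q_\mu-Q_\nu|\le\epsilon$. Let $I$ be an interval and $I^+$ its closed $\epsilon$-neighbourhood, and suppose that $\mu\ge c\,dy$ on $I^+$, with $c>0$. Then
\[
\int_{\{Q_\mu\in I\}}|Q_\mu-Q_\nu|^p\,dx\le c^{1-p}\int_{I^+}|F_\mu-F_\nu|^p\,dy .
\]
\end{lemma}

\begin{proof}
Let $Q_\mu(x)\in I$, and let $y$ lie strictly between $Q_\mu(x)$ and $Q_\nu(x)$, so that $y\in I^+$. If $Q_\mu(x)<y$, then $F_\nu(y)<x$ and $F_\mu(y)-x\ge c(y-Q_\mu(x))$. If $y<Q_\mu(x)$, then $F_\nu(y)\ge x$ and $x-F_\mu(y)\ge c(Q_\mu(x)-y)$. In both cases $x$ lies between $F_\mu(y)$ and $F_\nu(y)$, and $|y-Q_\mu(x)|\le|x-F_\mu(y)|/c$. Now $|Q_\mu(x)-Q_\nu(x)|^p$ is the integral of $p|y-Q_\mu(x)|^{p-1}$ over these $y$. Insert the bound and integrate first in $x$.
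\end{proof}

\begin{lemma}\label{lem:dens}
Let $\phi$ be $L$-Lipschitz on a box $P$, and let $y_1<y_2$. Suppose that $\{\phi\le y_1\}$ and $\{\phi\ge y_2\}$ both have volume at least $c$. Then $\phi_*(dz|_P)\ge c\,(C_PL)^{-1}dy$ on $[y_1,y_2]$, where $C_P$ depends only on $P$.
\end{lemma}

\begin{proof}
For $y_1\le y<y'\le y_2$, let $\psi=\min\{\max\{\phi,y\},y'\}$, and let $\bar\psi$ be its mean. The $L^1$ Poincar\'e inequality gives
\[
c(y'-y)\le\int_P|\psi-\bar\psi|\le C_P\int_P|\nabla\psi|\le C_PL\,|\{y<\phi<y'\}| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scale}
Let $0<s<a$ and $\chi\in C_c^\infty(\R^d)$. Let $\Lambda$ be a diagonal matrix whose diagonal entries are at least $\ell$, where $0<\ell\le1$. Then, uniformly in $\Lambda$, $\ell$ and $\alpha_0$,
\[
\big\|\chi(z)\,(ur)(\alpha_0+\Lambda z)\big\|_{H^{-a}}\lesssim\ell^{-s}\|u\|_{-s}.
\]
\end{lemma}

\begin{proof}
Let $E_\lambda(z)=(\Delta_\lambda(ur))(\alpha_0+\Lambda z)$, so that $|E_\lambda|\le\lambda^s\|u\|_{-s}$. Choose a Schwartz function $\psi$ with Fourier support in $B_1$ and no zeros on the support of $\chi$. Then $\|\psi E_\lambda\|_{L^2}\lesssim\lambda^s\|u\|_{-s}$. If $\lambda\ell\ge4$, the Fourier support of $\psi E_\lambda$ lies in $\{|\omega|\ge\lambda\ell/4\}$. Multiplication by $\chi/\psi\in C_c^\infty$ is bounded on $H^{-a}$, so
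\[
\|\chi E_\lambda\|_{H^{-a}}\lesssim\lambda^s\min\{1,(\lambda\ell)^{-a}\}\,\|u\|_{-s}.
\]
Sum over dyadic $\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The density of $\mu_\xi$ may vanish at the ends of its support. We cut the support into dyadic pieces, rescale each piece to unit size, and apply Lemma \ref{lem:avg} to it.

\smallskip
\emph{Step 1: the set $G$.} Call the minimum of a function on $\Omega$ \emph{nondegenerate} if the following hold. It is attained at a single point. The Hessian along the face whose relative interior contains this point is positive definite. The inward partial derivatives normal to that face are positive. Here vertices and $\Omega$ itself count as faces. Let $G$ be the set of $\xi$ for which $f_\xi$ and $-f_\xi$ both have nondegenerate minima.

The complement of $G$ is null. Indeed, every minimizer of $f_\xi$ is a supergradient at $\xi$ of the concave function $\xi\mapsto\min f_\xi$, so the minimizer is unique for almost every $\xi$. Fix a face $S$ of dimension $j$, and use primes for the coordinates along it. A minimizer $\alpha$ in the relative interior of $S$ satisfies $\xi'=-\nabla'f(\alpha)$. If the Hessian along $S$ is singular at $\alpha$, then $\xi'$ is a critical value of the $C^1$ map $-\nabla'f:S\to\R^j$. These values form a null set by Sard's theorem in equal dimensions. If a normal derivative $\partial_if_\xi(\alpha)$ vanishes, then $(\xi',\xi_i)$ lies in a Lipschitz image of $S$, which is null in $\R^{j+1}$. Maxima are treated in the same way.

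Fix a point of $G$. After absorbing it into $f$ and $g$, we may assume that it is $0$. Permute and reflect coordinates so that $\alpha=(\alpha',\alpha'')\in\R^j\times\R^{d-j}$ and the minimizer of $f$ is $(\alpha_0',0)$, with $\alpha_0'\in(0,1)^j$. For $\xi$ in a small ball $B=B_\delta$, $\delta\le1$, the inverse function theorem gives points $\alpha_\xi=(\alpha_\xi',0)$ near the minimizer such that
\begin{equation}\label{eq:lip}
\nabla'f_\xi(\alpha_\xi)=0,\qquad|\alpha_\xi-\alpha_{\tilde\xi}|\lesssim|\xi'-\tilde\xi'| .
\end{equation}
Put $y_\xi=f_\xi(\alpha_\xi)$. If $\delta$ is small, then uniformly in $\xi\in B$,
\begin{equation}\label{eq:morse}
f_\xi(\alpha)-y_\xi\approx|\alpha'-\alpha_\xi'|^2+|\alpha''|,\qquad\alpha\in\Omega .
\end{equation}
In a fixed small neighbourhood of $\alpha_0$, this follows from the positivity of the normal derivatives and of the Hessian along the face. Outside that neighbourhood both sides are comparable to $1$, because the minimizer of $f$ is unique. In particular $y_\xi=\min f_\xi$, and this minimum is nondegenerate. The same applies to $Y_\xi=\max f_\xi$. Thus $G$ is open, and by compactness it suffices to prove \eqref{eq:main} with $B$ in place of $K$.

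\smallskip
\emph{Step 2: decomposition.} Let $\sigma=\max\{0,\frac12-\frac1p\}$ and $t=\frac{d-1}2-\sigma$. If $p\ge2$, then $t=\frac{d-2}2+\frac1p\ge\frac{d-1}p\ge\frac d{2p}$. Hence $s_p\le t$ and $\theta_p\le\min\{1,t\}$ for all $p$. Choose $a$ with $s<a<\min\{n,t\}$, and let $b=\theta$. These exponents are allowed in Lemma \ref{lem:avg}. For functions supported in a fixed bounded interval,
\begin{equation}\label{eq:sob}
\|D\|_{L^p}\lesssim\|D\|_{H^\sigma},
\end{equation}
by H\"older's inequality if $p\le2$ and by the Sobolev embedding if $p>2$.

Let $\epsilon=\|u\|_\infty$. Changing $g$ on a null set, we assume $|u|\le\epsilon$ everywhere. Let $\eta_0>0$ be a small constant, independent of $g$. We may assume $0<\epsilon\le\eta_0/4$, since for larger $\epsilon$ we have $W_p\le\epsilon\lesssim\epsilon^{1+\theta}$. For an interval $I$, which may depend on $\xi$, set
\[
X(I)=\Big(\int_{\{Q_{\mu_\xi}\in I\}}|Q_{\mu_\xi}-Q_{\nu_\xi}|^p\,dx\Big)^{1/p}.
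\]
Cover $[y_\xi,Y_\xi]$ by the following intervals:
\begin{itemize}
\item the middle interval $I_{\rm mid}=[y_\xi+\eta_0,Y_\xi-\eta_0]$;
\item the shells $I_\eta=[y_\xi+\eta,y_\xi+2\eta]$, for $\eta=2^{-i}\eta_0\ge2\epsilon$, $i\ge1$;
\item the end interval $I_{\rm end}=[y_\xi,y_\xi+4\epsilon]$;
\item the corresponding shells and end interval at $Y_\xi$.
\end{itemize}
By \eqref{eq:quant}, $W_p$ is at most the sum of $X(I)$ over these intervals. The last group is handled by replacing $(f,g,\xi)$ with $(-f,-g,-\xi)$, so we treat only the first three.

Put $\kappa=d-j/2$, and note that $\kappa\ge d/2$. By \eqref{eq:morse}, $\mu_\xi(I_{\rm end})\lesssim\epsilon^\kappa$. Hence
\[
X(I_{\rm end})\lesssim\epsilon^{1+\kappa/p}\lesssim\epsilon^{1+\theta}.
\]
By Lemma \ref{lem:dens} with $P=\Omega$, we have $\mu_\xi\gtrsim dy$ on $[y_\xi+\eta_0/2,Y_\xi-\eta_0/2]$. Lemma \ref{lem:quant} then gives $X(I_{\rm mid})\lesssim\|F_{\mu_\xi}-F_{\nu_\xi}\|_{L^p}$. Now use \eqref{eq:sob}, Lemma \ref{lem:avg} with $(\phi,v,w)=(f,u,r)$, and Lemma \ref{lem:scale} with $\Lambda$ the identity. We obtain
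\[
\|X(I_{\rm mid})\|_{L^2(B)}\lesssim\|u\|_{-s}+\epsilon^{1+\theta}.
\]

\smallskip
\emph{Step 3: rescaling a shell.} Fix $\eta$, and let $\Lambda z=(\sqrt\eta\,z',\eta z'')$, so that $\det\Lambda=\eta^\kappa$. For $\tilde\xi\in B$, define
\[
\phi_{\tilde\xi}(z)=\eta^{-1}\big(f_{\tilde\xi}(\alpha_{\tilde\xi}+\Lambda z)-y_{\tilde\xi}\big).
\]
These functions are bounded in $C^n$ on every fixed ball, uniformly in $\eta$ and $\tilde\xi$. Indeed, $\phi_{\tilde\xi}(0)=0$, the gradient at $0$ is bounded by \eqref{eq:lip}, and a derivative of order $l\ge2$ carries a factor of at most $\eta^{l/2-1}\le1$.

Let $P=[-R_0,R_0]^j\times[0,R_0]^{d-j}$, with $R_0$ a large constant. Choose $\eta_0$ so small that $\alpha_\xi+\Lambda P\subset\Omega$ for all $\eta\le\eta_0$ and $\xi\in B$. By \eqref{eq:morse}, $\phi_\xi\approx|z'|^2+|z''|$ on $P$. So the subsets $\{\phi_\xi\le\frac12\}$ and $\{\phi_\xi\ge3\}$ of $P$ have volume bounded below. Lemma \ref{lem:dens} and a change of variables give $\mu_\xi\gtrsim\eta^{\kappa-1}dy$ on $[y_\xi+\eta/2,y_\xi+3\eta]$. Since $\epsilon\le\eta/2$, Lemma \ref{lem:quant} yields
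\begin{equation}\label{eq:shell}
X(I_\eta)\lesssim\eta^{(\kappa-1)(1/p-1)}\,\|F_{\mu_\xi}-F_{\nu_\xi}\|_{L^p((-\infty,\,y_\xi+3\eta])}.
\end{equation}

Cover $B$ by $O(\eta^{-j/2})$ sets of the form $U=\{\xi\in B:|\xi'-\tilde\xi'|\le\sqrt\eta\}$, with $\tilde\xi\in B$. Fix one of them and write
\[
\alpha=\alpha_{\tilde\xi}+\Lambda z,\qquad\xi=\tilde\xi+(\sqrt\eta\,\zeta',\zeta'').
\]
Then $|\zeta|\le3$ for $\xi\in U$, $d\xi=\eta^{j/2}d\zeta$, and
\[
f_\xi(\alpha)=f_\xi(\alpha_{\tilde\xi})+\eta\big(\phi_{\tilde\xi}(z)+\zeta\cdot z\big).
\]
Let $\xi\in U$ and $y\le y_\xi+3\eta$. If $f_\xi(\alpha)\le y$ or $g_\xi(\alpha)\le y$, then $f_\xi(\alpha)\le y_\xi+4\eta$. By \eqref{eq:lip} and \eqref{eq:morse}, this forces $|z|\le R_1$ for a constant $R_1$. Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ on $\overline{B_{R_1}}$. Let $D_\zeta$ be as in Lemma \ref{lem:avg}, with
\[
\phi=\phi_{\tilde\xi},\qquad v(z)=u(\alpha)/\eta,\qquad w(z)=\chi(z)r(\alpha).
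\]
For such $\xi$ and $y$ we then have the identity
\[
F_{\mu_\xi}(y)-F_{\nu_\xi}(y)=\eta^\kappa D_\zeta\Big(\frac{y-f_\xi(\alpha_{\tilde\xi})}\eta\Big).
\]
The norm in \eqref{eq:shell} is therefore at most $\eta^{\kappa+1/p}\|D_\zeta\|_{L^p}$. As $|v|\le\frac12$, the function $D_\zeta$ is supported in a fixed bounded interval. By \eqref{eq:sob},
\begin{equation}\label{eq:shell2}
X(I_\eta)\lesssim\eta^{1+\kappa/p}\|D_\zeta\|_{H^\sigma},\qquad\xi\in U .
\end{equation}

\smallskip
\emph{Step 4: summation.} Let $\ell$ be the smallest diagonal entry of $\Lambda$. Thus $\ell=\eta$ if $j<d$, and $\ell=\sqrt\eta$ if $j=d$. By Lemma \ref{lem:scale}, $\|vw\|_{H^{-a}}\lesssim\eta^{-1}\ell^{-s}\|u\|_{-s}$. Also $\||v|^{1+\theta}w\|_{L^2}\lesssim(\epsilon/\eta)^{1+\theta}$. Square \eqref{eq:shell2}, integrate over $U$ using Lemma \ref{lem:avg}, and sum over the cover. The Jacobian $\eta^{j/2}$ cancels the number of sets, and so
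\[
\|X(I_\eta)\|_{L^2(B)}\lesssim\eta^{\kappa/p}\ell^{-s}\|u\|_{-s}+\eta^{\kappa/p-\theta}\epsilon^{1+\theta}.
\]
If $j<d$, then $\kappa/p\ge\frac{d+1}{2p}>s$. If $j=d$, then $\eta^{\kappa/p}\ell^{-s}=\eta^{(d/p-s)/2}$ and $s<d/p$. In both cases $\kappa/p\ge\frac d{2p}>\theta$. Both coefficients are thus positive powers of $\eta$, and the sum over the shells converges geometrically. Together with Step 2, this proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
We begin with a first-order lower bound, cf.\ \cite[Lemma 3.7]{finamore}. For bounded real $v$,
\begin{equation}\label{eq:lin}
\liminf_{\epsilon\to0^+}\epsilon^{-1}W_p\big(f_*\varrho,(f+\epsilon v)_*\varrho\big)\ge\|\E[v\,|\,f]\|_p .
\end{equation}
Indeed, let $\psi\in C^1(\R)$, and let $p'$ be the conjugate exponent. The integrals of $\psi$ against the two measures differ by $\epsilon\int\psi'(f)v\,d\varrho+o(\epsilon)$. By \eqref{eq:quant} and H\"older's inequality, this difference is at most $(\|\psi'(f)\|_{p'}+o(1))W_p$. Taking the supremum over $\psi$ gives \eqref{eq:lin}.

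Suppose that \eqref{eq:main} holds for some compact $K\subset B_{1/10}$ of positive measure. Take $g=f+\epsilon v$, divide by $\epsilon$ and use Fatou's lemma. Since $\theta>0$,
\begin{equation}\label{eq:nec1}
\inf_{\xi\in K}\|\E[v\,|\,f_\xi]\|_p\lesssim\|v\|_{-s}.
\end{equation}
Treating real and imaginary parts separately extends this to complex $v$. Below, $\lambda\to\infty$, $k\ge s$ is an integer, and all estimates are uniform in $\xi\in B_{1/10}$.

\smallskip
\emph{Necessity of $s\le\frac{d-1}2$.} Let
\begin{equation}\label{eq:ex}
f(\alpha)=\alpha_d+\sum_{i<d}\big(\alpha_i-\tfrac13\big)^2 .
\end{equation}
Up to an additive constant, $f_\xi=(1+\xi_d)\alpha_d+\sum_{i<d}(\alpha_i-c_i)^2$ with $c_i\in[\frac14,\frac12]$. Put $\tau=\lambda/(1+\xi_d)$. By the convergence of the Fresnel integral,
\begin{equation}\label{eq:fresnel}
\prod_{i<d}\Big|\int_0^1e^{-i\tau(x-c_i)^2}dx\Big|\approx\lambda^{-(d-1)/2}.
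\end{equation}
Take $v=\chi(\alpha_d)e^{i\lambda\alpha_d}$, where $\chi\in C_c^\infty(0,1)$ has integral $1$. Integrating by parts $k$ times gives \eqref{eq:osc} with $\epsilon=1$ and $h=1/\lambda$. Hence $\|v\|_{-s}\lesssim\lambda^{-s}$ by \eqref{eq:osc2}. On the other hand,
\[
\|\E[v\,|\,f_\xi]\|_p\ge\Big|\int ve^{-i\tau f_\xi}\,d\varrho\Big|\approx\lambda^{-(d-1)/2}.
\]
So \eqref{eq:nec1} forces $s\le\frac{d-1}2$.

\smallskip
\emph{Necessity of $s\le\frac{d+1}{2p}$.} Keep $f$ as in \eqref{eq:ex}. Let $L(x)=\frac1{k!}\frac{d^k}{dx^k}(x(1-x))^k$, so that $L(0)=1$, and take $v=L(\lambda\alpha_d)\one_{\{\alpha_d\le1/\lambda\}}$. Integration by parts again gives $\|v\|_{-s}\lesssim\lambda^{-s}$. For a small constant $c>0$, we have $v\ge\frac12$ on $A=\{f_\xi\le\min f_\xi+c/\lambda\}$, and $\varrho(A)\approx\lambda^{-(d+1)/2}$. Since $A$ is measurable with respect to $f_\xi$,
\begin{equation}\label{eq:set}
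\|\E[v\,|\,f_\xi]\|_p\ge\varrho(A)^{1/p-1}\Big|\int_Av\,d\varrho\Big| .
\end{equation}
The right-hand side is $\gtrsim\lambda^{-(d+1)/(2p)}$, as required.

\smallskip
\emph{Necessity of $s\le\frac{d-1}p$.} For $d\ge3$ this follows from the previous case, so let $d=2$. Take $f=\alpha_2-\alpha_1$, $\Theta=(\alpha_2+1)/(\alpha_1+1)$ and $v=\chi e^{i\lambda\Theta}$. Here $\chi\in C_c^\infty((0,1)^2)$ is nonnegative and equals $1$ on $[0.1,0.9]^2$. Since $\partial_2\Theta\ge\frac12$, integration by parts gives $\|v\|_{-s}\lesssim\lambda^{-s}$. We have
\[
f_\xi(\alpha)-f_\xi(-1,-1)=(\alpha_1+1)(1+\xi_2)(\Theta-\Theta_\xi),\qquad\Theta_\xi=\frac{1-\xi_1}{1+\xi_2}.
\]
Let $A\subset\Omega$ be the strip where this quantity has absolute value at most $1/(2\lambda)$. On $A$ we have $\lambda|\Theta-\Theta_\xi|\le1$. The central line of $A$ meets $\{\alpha_1=\frac12\}$ at a height between $0.2$ and $0.85$. Hence $|\int_Av\,d\varrho|\ge\cos(1)\int_A\chi\,d\varrho\approx\lambda^{-1}\approx\varrho(A)$. By \eqref{eq:set}, $s\le1/p$.

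\smallskip
\emph{Necessity of $\theta\le\theta_p$.} For a bounded function $V$, let $u_l=V\operatorname{sign}(\sin2\pi l\alpha_1)$. As $l\to\infty$, $u_l\to0$ weakly in $L^2$. Thus $\Delta_\lambda u_l\to0$ uniformly for each fixed $\lambda$. As the $u_l$ are uniformly bounded, it follows that $\|u_l\|_{-s}\to0$. Also, $(f_\xi+u_l)_*\varrho$ converges weakly to
\[
\bar\nu_\xi=\tfrac12(f_\xi+V)_*\varrho+\tfrac12(f_\xi-V)_*\varrho .
\]
The supports are uniformly bounded, so the convergence holds in $W_p$. Therefore \eqref{eq:main} implies
\[
\inf_{\xi\in K}W_p(\mu_\xi,\bar\nu_\xi)\lesssim\|V\|_\infty^{1+\theta}.
\]
We test this in three ways.

First, let $V\equiv\epsilon$ be small, with any polynomial $f$. The second moments of $\mu_\xi$ and $\bar\nu_\xi$ differ by $\epsilon^2$. So $W_1\gtrsim\epsilon^2$, and $\theta\le1$.

Second, let $V\equiv\epsilon$ and $f=\sum_{i\le d}(\alpha_i-\frac13)^2$. Then $\bar\nu_\xi$ has mass $\gtrsim\epsilon^{d/2}$ below $\min f_\xi-\epsilon/2$. So $W_p\gtrsim\epsilon^{1+d/(2p)}$, and $\theta\le\frac d{2p}$.

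Third, let $f$ be as in \eqref{eq:ex} and $V=\lambda^{-1}\one_{\{\sin\lambda\alpha_d>0\}}$, with $\lambda\in2\pi\mathbb N$. With $\tau$ as before,
\[
\tau W_1(\mu_\xi,\bar\nu_\xi)\ge\Big|\int e^{-i\tau y}\,d(\mu_\xi-\bar\nu_\xi)\Big|=\Big|\int e^{-i\tau f_\xi}(1-\cos\tau V)\,d\varrho\Big| .
\]
The last integral factors, and its $\alpha_d$ factor has modulus $(1-\cos(\tau/\lambda))/\pi\approx1$. By \eqref{eq:fresnel}, $W_1\gtrsim\lambda^{-1-(d-1)/2}$, so $\theta\le\frac{d-1}2$. This proves (i).

\smallskip
For (ii), choose a smooth $\chi\ge0$, not identically zero, supported in a ball inside $\Omega$ on which $\nabla f\ne0$. Let $v=\chi e^{i\lambda f}$. Integration by parts gives $\|v\|_{-s}\lesssim\lambda^{-s}$, while $\|\E[v\,|\,f]\|_p\ge\int\chi\,d\varrho$. By \eqref{eq:lin}, this contradicts the inequality in (ii).
\end{proof}

\section{Convergence of uncertainty-quantification methods}\label{sec:uq}

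Orthogonality makes an approximation error small in negative norms, by the classical duality argument of finite element theory \cite{brenner}. Our bounds turn this into faster convergence of the output distribution. All the methods below are linear and reproduce linear functions, so $\nu_\xi$ is the measure they produce from $f_\xi$.

\subsection{Splines and piecewise collocation}
Divide $\Omega$ into equal cubes of side $h$, and let $m\ge1$. We consider two surrogates $g_h$.
\begin{enumerate}
\item[(a)] $f\in C^{m+1}(\Omega)$, and $g_h$ is the $L^2(\varrho)$-orthogonal projection of $f$ onto the space $\mathcal S_h$ of $C^{m-1}$ tensor-product splines of degree $m$.
\item[(b)] $f\in C^{2m+2}(\Omega)$, $\varrho$ is the Lebesgue measure, and on each cube $g_h$ is the tensor-product polynomial of degree $m$ that interpolates $f$ at the Gauss--Legendre nodes. This is multi-element collocation \cite{foo}.
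\end{enumerate}
Method (a) uses integrals of $f$. Method (b) uses only point values, but we assume more smoothness for it. In both cases \eqref{eq:old} gives $W_p\lesssim h^{m+1}$, the rate obtained in \cite{sagiv} for spline interpolation.

\begin{theorem}\label{thm:spline}
In cases (a) and (b), for almost every $\xi\in\R^d$, every $1\le p<\infty$ and every $\gamma<\min\{m+1,s_p\}$,
\[
W_p\big((f_\xi)_*\varrho,\,((g_h)_\xi)_*\varrho\big)=O(h^{m+1+\gamma})\qquad\text{as }h=2^{-i}\to0 .
\]
The implied constant may depend on $\xi$.
\end{theorem}

For cubic splines, the previous order was $4$. The theorem gives every order below $4.5$, $5$ and $8$ in $W_1$ for $d=2$, $3$ and $9$, respectively. In $W_2$ the corresponding values are $4.5$, $5$ and $6.5$. Since the exceptional $\xi$ form a null set for each $f$, the improved rate is prevalent in the sense of \cite{hunt}.

\begin{proof}
Let $k=m+1$ and $u=g_h-f$. We first verify \eqref{eq:osc} with $\epsilon=h^k$.

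In case (a) we use two standard facts \cite{schumaker}. First,
\begin{equation}\label{eq:jackson}
\inf_{S\in\mathcal S_h}\|\psi-S\|_{L^q}\lesssim h^k\|\psi\|_{W^{k,q}},\qquad1\le q\le\infty .
\end{equation}
Second, the B-splines $N_\iota$ are a nonnegative partition of unity, have supports of diameter $O(h)$, and satisfy $\|\sum c_\iota N_\iota\|_{L^2}^2\approx h^d\sum c_\iota^2$.

These imply that the projection is bounded on $L^\infty$ uniformly in $h$, by a well-known argument \cite{demko}. The Gram matrix $\mathbf M=h^{-d}(\int N_\iota N_{\iota'}\,d\varrho)$ has its spectrum in a fixed interval $[c,C]$ with $c>0$, and its entries vanish when $|\iota-\iota'|_\infty>m$. The series $\mathbf M^{-1}=C^{-1}\sum_{l\ge0}(\mathbf I-\mathbf M/C)^l$ shows that the entries of $\mathbf M^{-1}$ decay exponentially in $|\iota-\iota'|_\infty$. So $\mathbf M^{-1}$ is uniformly bounded on $\ell^\infty$, and the claim follows.

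Now \eqref{eq:jackson} with $q=\infty$ gives $\|u\|_\infty\lesssim h^k$. Since $\int u\psi\,d\varrho=\int u(\psi-S)\,d\varrho$ for $S\in\mathcal S_h$, the case $q=1$ gives the second part of \eqref{eq:osc}.

In case (b), $\|u\|_\infty\lesssim h^k$ is the usual interpolation estimate. On a cube $J$, the Bramble--Hilbert lemma \cite{brenner} gives a polynomial $\pi$ of total degree at most $m$ with
\[
\|\psi-\pi\|_{L^1(J)}\lesssim h^k\|\psi\|_{W^{k,1}(J)},\qquad\|\pi\|_{W^{m,1}(J)}\lesssim\|\psi\|_{W^{k,1}(J)}.
\]
The Gauss rule is exact for degree $2k-1$ in each variable. In particular it is exact for $g_h\pi$, which agrees with $f\pi$ at the nodes. So $\int_Ju\pi$ is the quadrature error of $f\pi$, and
\[
\Big|\int_Ju\pi\Big|\lesssim h^{d+2k}\|f\pi\|_{C^{2k}(J)}\lesssim h^{d+2k}\|\pi\|_{W^{m,\infty}(J)}\lesssim h^{2k}\|\pi\|_{W^{m,1}(J)}.
\]
Add the bound for $\int_Ju(\psi-\pi)$ and sum over the cubes to obtain \eqref{eq:osc}.

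Choose $s>0$ with $\gamma<s<\min\{k,s_p\}$, and let $\theta=s/k$. Since $k\ge2$, we have $\theta<\theta_p$. By \eqref{eq:osc2} and Theorem \ref{thm:main} with $n=k$, we get $\int_KW_p^2\,d\xi\lesssim h^{2(k+s)}$ for every compact $K\subset G$. Thus $\sum_{h=2^{-i}}h^{-2(k+\gamma)}W_p^2$ is integrable on $K$, and so finite almost everywhere. Finally, exhaust $G$ by compact sets and let $p$ and $\gamma$ range over the rationals. This covers all $p$ and $\gamma$, because $W_p$ is nondecreasing in $p$ and $s_p$ is continuous.
\end{proof}

In case (a) the order can at most double. By orthogonality, the second moments of $\mu_\xi$ and $\nu_\xi$ differ by exactly $\|u\|_{L^2(\varrho)}^2$, so $W_1\gtrsim\|u\|_{L^2(\varrho)}^2$ for every $\xi$. The choice of method also matters. For the multilinear interpolant of $f=\alpha_1^2$ at the grid vertices and uniform $\varrho$, the means differ by $h^2/6$ for every $\xi$, and there is no gain.

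\subsection{Generalized polynomial chaos}
Let $g_N$ be the $L^2(\varrho)$-orthogonal projection of $f$ onto the space $\mathcal P_N$ of polynomials of degree at most $N\ge1$ in each variable. Here the gain is relative to the actual error of the surrogate, however fast that error decays.

\begin{theorem}\label{thm:gpc}
Let $f\in C^\infty(\Omega)$, and let $K\subset\R^d$ be compact. Then, with a constant independent of $N$,
\[
\Big(\int_KW_1^2\big((f_\xi)_*\varrho,\,((g_N)_\xi)_*\varrho\big)\,d\xi\Big)^{1/2}\lesssim N^{-(d-1)/2}\,\|f-g_N\|_{L^2(\varrho)} .
\]
\end{theorem}

\begin{proof}
Let $t=\frac{d-1}2$ and $u=g_N-f$. Every $\psi\in H^t$ is within $O(N^{-t}\|\psi\|_{H^t})$ of $\mathcal P_N$ in $L^2(\Omega)$ \cite{canuto}. By orthogonality, $\|ur\|_{H^{-t}}\lesssim N^{-t}\|u\|_{L^2(\varrho)}$.

Expansion in Legendre polynomials gives $\|\pi\|_\infty\le(N+1)^d\|\pi\|_{L^2(\Omega)}$ for $\pi\in\mathcal P_N$. Hence $\|u\|_\infty\lesssim N^d\inf_{\pi\in\mathcal P_N}\|f-\pi\|_\infty$. Since $f$ is smooth, Jackson's theorem makes this $O(N^{-2t})$. Therefore
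\[
\|u\|_{L^3(\varrho)}^{3/2}\le\|u\|_\infty^{1/2}\|u\|_{L^2(\varrho)}\lesssim N^{-t}\|u\|_{L^2(\varrho)} .
\]
Apply Theorem \ref{thm:w1} with $n>t$, $a=t$ and $b=\frac12$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{baptista} R. Baptista, B. Hosseini, N. B. Kovachki, Y. Marzouk and A. Sagiv. An approximation theory framework for measure-transport sampling algorithms. arXiv:2302.13965.
\bibitem{bobkov} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, no.~1259, 2019.
\bibitem{brenner} S. C. Brenner and L. R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, 2008.
\bibitem{canuto} C. Canuto and A. Quarteroni. Approximation results for orthogonal polynomials in Sobolev spaces. \emph{Math. Comp.} 38, 1982.
\bibitem{demko} S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 1984.
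\bibitem{dfs} A. Ditkowski, G. Fibich and A. Sagiv. Density estimation in uncertainty propagation problems using a surrogate model. arXiv:1803.10991.
\bibitem{finamore} D. Finamore, A. M. de S\'a Gomes and C. S. Rodrigues. Pushforward dynamics on Wasserstein spaces and measure rigidity. arXiv:2609.00451.
\bibitem{foo} J. Foo, X. Wan and G. E. Karniadakis. The multi-element probabilistic collocation method (ME-PCM): error analysis and applications. \emph{J. Comput. Phys.} 227, 2008.
\bibitem{hunt} B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 1992.
\bibitem{kendall} D. G. Kendall. On the number of lattice points inside a random oval. \emph{Quart. J. Math.} 19, 1948.
\bibitem{kosov} E. Kosov and A. Zhukova. Estimates of the total variation distance between laws of Sobolev mappings on Gaussian spaces. arXiv:2607.25645.
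\bibitem{natterer} F. Natterer. \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley, 1986.
\bibitem{park} S. Park and D. Slep\v{c}ev. Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134.
\bibitem{peres} Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Math. J.} 102, 2000.
\bibitem{peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{sagiv} A. Sagiv. The Wasserstein distances between pushed-forward measures with applications to uncertainty quantification. arXiv:1902.05451.
\bibitem{sagiv2} A. Sagiv. Spectral convergence of probability densities for forward problems in uncertainty quantification. arXiv:2101.07395.
\bibitem{schumaker} L. L. Schumaker. \emph{Spline Functions: Basic Theory}. Cambridge University Press, 2007.
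\end{thebibliography}

\end{document}
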